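\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amssymb}

\newcommand{\ud}{\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\labelenumi}{(\roman{enumi})}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lmm}{Lemma}

\begin{document}

\title[Everywhere Irregularity of Gaussian Processes]{Necessary and Sufficient Conditions for Stable Everywhere Irregularity of Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Kolmogorov--\v{C}entsov criterion bounds the roughness of a Gaussian process from above. A matching bound at all points simultaneously is usually derived from local nondeterminism. We find the exact condition behind such results. Let a non-constant H\"older continuous Gaussian process on an interval be measured in its canonical metric. Its pointwise exponent is minimal everywhere, and stays so under all small independent Gaussian perturbations, if and only if the points where a covariance determinant of its increments degenerates at a polynomial rate have Hausdorff dimension zero. For canonical metrics equivalent to a self-similar Ahlfors regular metric we also determine all non-increasing deterministic multifractal spectra. They are governed by the bi-Lipschitz embedding dimension of the metric. In particular, under the condition $\E[(X_t-X_s)^2]\asymp|t-s|^{2H}$ on an interval, $0<H<1$, the largest possible pointwise exponent is $H+1/(\lfloor 1/H\rfloor+1)$, and nowhere differentiability is guaranteed exactly when $H\le 1/2$.
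\end{abstract}

\keywords{Gaussian processes, pointwise H\"older exponent, nowhere differentiability, local nondeterminism, multifractal spectrum, bi-Lipschitz embeddings.}
\subjclass[2020]{60G15, 60G17, 28A80, 30L05}

\maketitle

\section{Introduction}

Throughout, $X=(X_t)_{t\in\T}$ is a centered Gaussian process. Its canonical metric, and the pointwise exponent of a function $f$ on $[0,1]^N$, are
$$
d_X(t,s):=\E[(X_t-X_s)^2]^{1/2},\qquad
\alpha_f(t):=\liminf_{s\to t}\frac{\log|f(s)-f(t)|}{\log|s-t|}.
$$
No polynomial is subtracted, so $\alpha_f(t)>1$ implies that $f$ has derivative zero at $t$. We write $\dim$ for the Hausdorff dimension, with $\dim\emptyset=-\infty$. A negative upper bound for a dimension thus means that the set is empty.

We begin with what is known for $\T=[0,1]$.

Azmoodeh, Sottinen, Viitasaari and Yazigi \cite{ASVY} showed that global regularity is decided by the size of $d_X$: \emph{the process $X$ is H\"older continuous of every order below $H$ if and only if $d_X(t,s)\le c_\epsilon|t-s|^{H-\epsilon}$ for all $\epsilon>0$.} See \cite{DaCosta} for fields and higher orders. Suppose now that the estimate is two-sided:
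\begin{equation}\label{index}
c_\epsilon^{-1}|t-s|^{H+\epsilon}\le d_X(t,s)\le c_\epsilon|t-s|^{H-\epsilon}\quad\mbox{for all }\epsilon>0.
\end{equation}
Then $\alpha_X(t)=H$ almost surely for each fixed $t$. For Brownian motion this holds for all $t$ simultaneously, by the theorem of Paley, Wiener and Zygmund \cite{PWZ}. The question is what happens at random points in general.

Berman approached the question through local times. His Fourier method \cite{Berman69} needs only the size of $d_X$, but it loses a factor of two: \emph{under \eqref{index}, almost surely $\alpha_X(t)\le 2H$ for all $t$.} The loss disappears under assumptions on the correlations \cite{Berman72,Berman73,Pitt,GH}: \emph{if $X$ satisfies \eqref{index} and is locally nondeterministic, then almost surely $\alpha_X(t)=H$ for all $t$.} Local nondeterminism requires the normalized increments over all configurations of nearby points to be uniformly non-degenerate.

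In the opposite direction, Ayache \cite{Ayache} constructed multifractional Brownian motions that are smoother than usual on the zero set of an auxiliary process. Esser, Jaffard and Vedel \cite{EJV} recently gave a sufficient condition for a Gaussian wavelet series to have a deterministic exponent, and a lacunary example whose exceptional set has full dimension.

We answer two questions that these results leave open. Theorem \ref{thm:criterion} replaces local nondeterminism by a much weaker condition, which is necessary and sufficient once the conclusion is required to survive small perturbations. Theorem \ref{thm:spectra} determines what follows from the size of $d_X$ alone, when this size is self-similar and Ahlfors regular. For $d_X(t,s)\asymp|t-s|^H$, $0<H<1$, the sharp bound lies strictly between $H$ and Berman's $2H$, and it is discontinuous in $H$. For $H=1/2$ it is $5/6$.

\section{Main Theorems}

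We identify points at $d_X$-distance zero. We assume that $(\T,d_X)$ is compact, has more than one point, and for some $Q_0$ can be covered by $r^{-Q_0}$ balls of radius $r$ for all small $r$. By \cite{ASVY}, this is the case for every non-constant H\"older continuous Gaussian process on an interval. In this section dimensions and open balls $B(t,r)$ refer to $d_X$, or to an equivalent metric, and
$$
h_f(t):=\liminf_{s\to t}\frac{\log|f(s)-f(t)|}{\log d_X(s,t)}.
$$
Under \eqref{index} we have $\alpha_f=Hh_f$, and Euclidean dimensions are $H$ times those used here. By Dudley's theorem, a centered Gaussian process $Z$ with $d_Z\le Cd_X$ has a continuous version with $h_Z\ge1$ everywhere. We always use that version.

Put
$$
J_m(t,r):=\sup_{s_1,\dots,s_m\in B(t,r)}\det\Big(\E\big[(X_{s_i}-X_t)(X_{s_j}-X_t)\big]\Big)_{i,j\le m}^{1/2}.
$$
Hadamard's inequality gives $J_m(t,r)=O(r^m)$.

\begin{dfn}
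A point $t$ is \emph{flat} if $J_m(t,r)=O(r^{m+\eta})$ as $r\to0$, for some $m\ge1$ and some $\eta>0$.
\end{dfn}

\begin{thm}\label{thm:criterion}
Let $(\T,d_X)$ be as above and connected, and let $\epsilon>0$. The following are equivalent.
\begin{enumerate}
\item For every centered Gaussian process $Y$ independent of $X$ with $d_Y\le\epsilon d_X$, almost surely $h_{X+Y}(t)=1$ for all $t\in\T$.
\item The set of flat points is empty or has dimension zero.
\end{enumerate}
Moreover, whether or not these hold, almost surely every $t$ with $h_X(t)>1$ is flat.
\end{thm}

Here $Y$ may be defined on an extension of the probability space, and $Y=0$ is allowed. Condition (ii) is weaker than local nondeterminism in four ways. One configuration of points is enough, one sequence of scales is enough, a factor $r^{o(1)}$ may be lost, and a set of dimension zero may be ignored.

The perturbation cannot be left out of (i). Let $\gamma$ parametrize the von Koch curve and let $X_t=\langle G,\gamma(t)\rangle$, with $G$ standard Gaussian in $\R^2$. All points are flat, since $J_3=0$. Yet $h_X=1$ everywhere, since every arc of the curve has width comparable to its diameter in all directions.

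To measure the exceptional sets we need some homogeneity. A compact metric space $(\T,\rho)$ is \emph{$Q$-regular}, $Q>0$, if it carries a measure that gives mass $\asymp r^Q$ to all balls of radius $r\le1$. We call it \emph{self-similar} if there is an $L$ such that every ball of radius $r\le1$ contains the image of a map $f$ on $\T$ with
$$
L^{-1}r\rho(t,s)\le\rho(f(t),f(s))\le Lr\rho(t,s).
$$
Its \emph{embedding dimension} $k\in\{1,2,\dots,\infty\}$ is the least $k$ for which it has a bi-Lipschitz embedding into $\R^k$. Clearly $Q\le k$.

\begin{thm}\label{thm:spectra}
Let $(\T,\rho)$ be compact, $Q$-regular and self-similar, with embedding dimension $k$.
\begin{enumerate}
\item If $d_X\asymp\rho$, then almost surely
$$
\dim\{h_X\ge h\}\le Q-k(h-1)\quad\mbox{for all }h>1.
$$
In particular, $1\le h_X\le1+Q/k$ everywhere.
\item Let $k<\infty$. Let $D:[1,\infty)\to[0,Q]\cup\{-\infty\}$ be non-increasing, with $D(1)=Q$ and $D(h)\le Q-k(h-1)$. Then there is a centered Gaussian process with $d_X\asymp\rho$ such that almost surely
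$$
\dim\{h_X=h\}=\dim\{h_X\ge h\}=D(h)\quad\mbox{for all }h\ge1.
$$
\end{enumerate}
\end{thm}

So such a metric admits a Gaussian process with exceptionally smooth points if and only if it embeds into a finite-dimensional Euclidean space.

The upper bounds in both theorems are first moment arguments in the manner of \cite{DEK}. In the constructions we make a random gradient vanish on a fractal set, which we find by the second moment method \cite{Kahane85}. This is related to the mechanism of \cite{Ayache} and to Whitney's arc of critical points \cite{Whitney}. Assembling a prescribed spectrum from countably many pieces is a device of Jaffard \cite{Jaffard}.

\begin{lmm}\label{lmm:cover}
Let $A\subset\T$. Suppose that $J_m(t,r)\ge cr^{mb}$ for all $t\in A$ and $r<r_0$, where $b\ge1$ and $c>0$. Then almost surely
$$
\dim(A\cap\{h_X\ge h\})\le\dim A-m(h-b)\quad\mbox{for all }h>b.
$$
\end{lmm}

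\begin{proof}
Fix rationals $a>b$ and $p>\max(\dim A,0)$. If $t\in A$ and $h_X(t)>a$, then for some integer $M$ the point $t$ belongs to
$$
A_M=\{t\in A:|X_s-X_t|\le Md_X(s,t)^a\mbox{ for all }s\}.
$$
Cover $A$ by balls $B(t_j,r_j)$, $t_j\in A$, with $\sum r_j^p$ arbitrarily small. Each ball contains $m$ points whose increments from $t_j$ have a joint density bounded by $Cr_j^{-mb}$. If the ball meets $A_M$, these increments are all $O(r_j^a)$. This has probability at most $Cr_j^{m(a-b)}$. Hence the sum of $r_j^{p-m(a-b)}$ over the balls meeting $A_M$ has arbitrarily small expectation. If $p-m(a-b)>0$, this number bounds $\dim A_M$ almost surely. Otherwise $A_M$ is almost surely empty. Now let $a\uparrow h$ and $p\downarrow\dim A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
We start with the last assertion. Fix $h>1$ and $m$ with $m(h-1)>Q_0+2$. For small dyadic $r$ cover $\T$ by at most $r^{-Q_0}$ balls $B(x,r)$. Whenever $B(x,2r)$ contains points $s_0,\dots,s_m$ such that $(X_{s_i}-X_{s_0})_{1\le i\le m}$ has covariance determinant at least $r^{2m+2}$, fix such points. Then
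$$
\P\Big[\max_i|X_{s_i}-X_{s_0}|\le r^h\Big]\le Cr^{mh-m-1}\le Cr^{Q_0+1}.
$$
By the Borel--Cantelli lemma only finitely many of these events occur. If $t$ is not flat, then $J_m(t,r)>r^{m+1}$ for infinitely many dyadic $r$. Thus $X$ oscillates by more than $r^h$ on $B(t,3r)$ for infinitely many $r$, and $h_X(t)\le h$. Let $h\downarrow1$ along a sequence.

Assume (ii). We have $d_{X+Y}\asymp d_X$, and adding $Y$ can only increase covariance determinants. So the flat points of $X+Y$ are flat for $X$. By the preceding paragraph, $h_{X+Y}=1$ outside the set $A$ of flat points of $X$. Since $\T$ is connected, $J_1(t,r)\ge r/2$ for small $r$. Lemma \ref{lmm:cover}, applied to $X+Y$ with $m=b=1$, shows that $h_{X+Y}=1$ on $A$ as well.

Now assume that (ii) fails. We construct $Y$ in four steps. We regard $\T$ as a subset of the Hilbert space spanned by $X$. Thus $d_X(t,s)=|t-s|$ and $X_t=g(t)$, where $g$ is an isonormal process.

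\emph{Step 1: a tree of flat pieces.}
The function $J_m(\cdot,r)$ is lower semicontinuous. So the set of flat points is a countable union of compact sets of the form
$$
\{t:J_m(t,r)\le r^{m(1+\eta)}\mbox{ for all }r\le r_0\},\qquad \eta,r_0\in(0,1).
$$
One of them has positive dimension. For $t$ in that set and $r\le r_0$, choose $s_1,\dots,s_m$ successively in the closure of $B(t,r)$, each maximizing the distance of $s_i-t$ from the span of the earlier differences. These distances do not increase, and their product is at most $J_m(t,r)$. Hence there is a subspace $V(t,r)$ of dimension less than $m$ with
\begin{equation}\label{plane}
\dist(s-t,V(t,r))\le r^{1+\eta}\quad\mbox{for all }s\in B(t,r).
\end{equation}

By Mendel and Naor \cite{MN}, a compact metric space of positive dimension has a compact subset $E$ of positive dimension that is bi-Lipschitz equivalent to an ultrametric space. Take such a subset of our set. By Frostman's lemma for compact metric spaces \cite{Howroyd}, $E$ carries a probability measure $\mu$ with $\mu(B(t,r))\le Cr^p$ for some $p>0$. Put $\beta=\eta/3$, and choose $\kappa\in(0,\beta]$ with
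\begin{equation}\label{kappa}
m\kappa(1+\beta)^2/\beta<p/2.
\end{equation}
Let $r_{n+1}=r_n^{1+\beta}$ and $\delta_n=r_{n+1}^\kappa$. Note that $r_n^{1+\eta}\le r_{n+1}^{1+\kappa}$.

The ultrametric gives $c\in(0,1/4)$ and nested finite partitions $\mathcal P_n$ of $E$, $n\ge0$, into compact pieces of diameter at most $r_n/2$ at mutual distances at least $4cr_n$. Passing to one piece, we may assume that $\mathcal P_0=\{E\}$. For $P\in\mathcal P_n$ pick $t_P\in P$, let $V_P=V(t_P,r_n)$, and let $\Pi_P$ be the orthogonal projection onto $V_P$. The parent of $P$ is denoted by $P'$.

\emph{Step 2: the perturbation.}
Let $g_P$ be independent isonormal processes, independent of $g$, and let $\epsilon_0\in(0,1]$. For $n\ge1$ and $P\in\mathcal P_n$ define
$$
A_P=\frac{\epsilon_0}{n}\big(I-\Pi_{P'}+\delta_{n-1}\Pi_{P'}\big),\qquad
\chi_P(s)=1\wedge\Big(2-\frac{\dist(s,P)}{cr_n}\Big)^+,
$$
and
$$
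Y=\sum_{n\ge1}Y^n,\qquad Y^n_s=\sum_{P\in\mathcal P_n}\chi_P(s)\,g_P\big(A_P(s-t_P)\big).
$$
The sets $\{\chi_P>0\}$, $P\in\mathcal P_n$, are disjoint. If $\chi_P(s)>0$, then $|s-t_P|<r_n$, and both $s$ and $t_P$ lie in $B(t_{P'},r_{n-1})$. So \eqref{plane} gives
\begin{equation}\label{amplitude}
|A_P(s-t_P)|\le\frac{\epsilon_0}{n}\big(2r_{n-1}^{1+\eta}+\delta_{n-1}r_n\big)\le\frac{3\epsilon_0}{n}r_n^{1+\kappa}.
\end{equation}
Also $\|A_P\|\le\epsilon_0/n$, and $\chi_P$ is $1/(cr_n)$-Lipschitz. Hence $d_{Y^n}\le C\epsilon_0d_X/n$. The levels are independent and $\sum n^{-2}<\infty$, so $d_Y\le\epsilon d_X$ for small $\epsilon_0$. We fix such an $\epsilon_0$.

\emph{Step 3: small gradients give a smooth point.}
For $P\in\mathcal P_n$ put
$$
G_P(v)=g(v)+\sum_Rg_R(A_Rv),
$$
where $R$ runs over the pieces of levels $1,\dots,n$ that contain $P$. Then $\Var G_P(v)\le C|v|^2$. We write $\|G_P|V\|$ for the norm of this linear functional on a finite-dimensional subspace $V$.

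Consider the Gaussian families $Y^{n+1}_s$, $s\in\T$, and $G_P((I-\Pi_P)(s-t_P))$, $s\in B(t_P,r_n)$. They are $C$-Lipschitz in $L^2$. By \eqref{plane} and \eqref{amplitude} their standard deviations are at most $Cr_{n+1}^{1+\kappa}$. The number of pieces in $\mathcal P_n$ is polynomial in $1/r_n$. So Dudley's bound, Gaussian concentration and the Borel--Cantelli lemma show that, almost surely for large $n$, all these families are bounded by $Cr_{n+1}^{1+\kappa}\log(1/r_{n+1})$.

Let $t\in E$, and let $P_n\in\mathcal P_n$ be the piece containing $t$. If $cr_{n+1}<|s-t|\le cr_n$, then $\chi_{P_l}(s)=1$ for $1\le l\le n$, and therefore
$$
(X+Y)_s-(X+Y)_t=G_{P_n}(s-t)+\sum_{l>n}(Y^l_s-Y^l_t).
$$
For large $n$ the modulus of this is at most
$$
\|G_{P_n}|V_{P_n}\|\,|s-t|+Cr_{n+1}^{1+\kappa}\log(1/r_{n+1}).
$$
Consequently $h_{X+Y}(t)\ge1+\kappa$, provided that
\begin{equation}\label{target}
\|G_{P_n}|V_{P_n}\|\le\delta_n\quad\mbox{for all }n.
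\end{equation}

\emph{Step 4: such a point exists with positive probability.}
For $P\in\mathcal P_n$ let $U_P$ be the sum of the spaces $V_R$ over $P$ and its ancestors. It has dimension at most $m(n+1)$. Define the events
$$
\mathcal A_P=\big\{\|G_P|V_P\|\le\delta_n,\ \|G_P|U_P\|\le1\big\},\qquad
\mathcal B_P=\big\{\|G_{P'}|U_P\ominus U_{P'}\|\le n\big\},
$$
the second for $n\ge1$. Let $\mathcal F_n$ be generated by $g$ and the $g_R$ of levels at most $n$. We claim that
\begin{equation}\label{cost}
\P[\mathcal A_P\,|\,\mathcal F_{n-1}]\ge\delta_n^me^{-Cn^4}\quad\mbox{on }\mathcal A_{P'}\cap\mathcal B_P.
\end{equation}
Indeed, $A_P$ is symmetric and preserves $U_P$. So $G_P$ is represented on $U_P$ by a vector $u+A_Pz$, where $u$ represents $G_{P'}$, and $z$ is standard Gaussian in $U_P$ and independent of $\mathcal F_{n-1}$. On $\mathcal A_{P'}\cap\mathcal B_P$ we have $|u|\le n+1$ and $|\Pi_{P'}u|\le\delta_{n-1}$. Hence $|A_P^{-1}u|\le n(n+2)/\epsilon_0$. Since $\|A_P\|\le1$, the event $\mathcal A_P$ occurs if $z=-A_P^{-1}u+y$, where $|y|\le1$ and the projection of $y$ onto $A_PV_P$ has norm at most $\delta_n$. These $y$ fill a volume of at least $\delta_n^me^{-Cn^2}$, and at the corresponding points the density of $z$ is at least $e^{-Cn^4}$. This proves \eqref{cost}.

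Put $L_E=1_{\mathcal A_E}/\P[\mathcal A_E]$, and for $P\in\mathcal P_n$, $n\ge1$,
$$
L_P=L_{P'}\,\frac{1_{\mathcal B_P}1_{\mathcal A_P}}{\P[\mathcal A_P\,|\,\mathcal F_{n-1}]}.
$$
By \eqref{cost} and \eqref{kappa}, and since $\log(1/r_n)$ grows exponentially,
\begin{equation}\label{Lbound}
L_P\le Ce^{Cn^5}r_n^{-m\kappa(1+\beta)^2/\beta}\le C'r_n^{-p/2}.
\end{equation}
All operators $A_R$ occurring in $G_{P'}$ preserve $U_{P'}$ and its orthogonal complement. Therefore $L_{P'}$ depends only on the restrictions of $g$ and the $g_R$ to $U_{P'}$, while $\mathcal B_P$ depends only on their restrictions to the complement. So $L_{P'}$ and $\mathcal B_P$ are independent, and $\E L_P=\P[\mathcal B_P]\,\E L_{P'}$. The event $\mathcal B_P$ concerns a Gaussian vector of dimension at most $m$ with bounded covariance. Hence $\P[\mathcal B_P]\ge\max(c_1,1-Ce^{-c_1n^2})$ with $c_1>0$. It follows that $c_2\le\E L_P\le1$ for all $P$, with $c_2>0$.

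Let $M_n=\sum_{P\in\mathcal P_n}\mu(P)L_P$, so that $\E M_n\ge c_2$. Given the earlier levels, the factors belonging to distinct pieces of one level are independent and have means at most one. So if $P,\tilde P\in\mathcal P_n$ have their last common ancestor $R$ at level $l\le n$, then by \eqref{Lbound}
$$
\E[L_PL_{\tilde P}]\le\E L_R^2\le Cr_l^{-p/2}.
$$
Thus
$$
\E M_n^2\le C\sum_{l\le n}r_l^{-p/2}\sum_{R\in\mathcal P_l}\mu(R)^2\le C\sum_{l\ge0}r_l^{p/2}<\infty.
$$
By the Cauchy--Schwarz inequality, the decreasing events $\{M_n>0\}$ have probabilities bounded away from zero. On their intersection K\"onig's lemma gives nested pieces $P_n$ with $L_{P_n}>0$ for all $n$. Their common point satisfies \eqref{target}. So (i) fails.
\end{proof}

Theorem \ref{thm:spectra} needs three more lemmas. The first says that the geometry of $\T$ alone provides nondeterminism of order $k$.

\begin{lmm}\label{lmm:thick}
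Let $\T$ be as in Theorem \ref{thm:spectra}, let $m\le k$ be finite, and let $\varphi$ be a bi-Lipschitz map of $\T$ into a Hilbert space. There is a $c>0$ such that for all $t\in\T$, all $r\le1$ and all subspaces $V$ of dimension less than $m$,
$$
\sup_{s\in B(t,r)}\dist(\varphi(s)-\varphi(t),V)\ge cr.
$$
\end{lmm}

\begin{proof}
Otherwise there are $t_n,r_n,V_n$ for which the supremum is $o(r_n)$. Let $f_n:\T\to B(t_n,r_n)$ be given by self-similarity, and project $(\varphi\circ f_n-\varphi(t_n))/r_n$ onto $V_n$. We get uniformly bounded and uniformly Lipschitz maps $\psi_n:\T\to\R^{m-1}$ with $|\psi_n(t)-\psi_n(s)|\ge c\rho(t,s)-o(1)$. By the Arzel\`a--Ascoli theorem a subsequence converges to a bi-Lipschitz embedding. This contradicts $m\le k$.
\end{proof}

For $h\in[1,2]$ let $F^h$ be the stationary Gaussian field on $\R^k$ with spectral density
$$
f_h(\xi)=(1+|\xi|)^{-k-2h}\log^{b}(2+|\xi|),
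$$
where $b=-2$ if $h=1$ and $b=6$ if $h>1$. Since $\int|\xi|^2f_h<\infty$, the field is Lipschitz in $L^2$. For $h>1$ the Kolmogorov--\v{C}entsov criterion shows that it is $C^1$, with a gradient that is locally H\"older continuous of every order below $h-1$.

\begin{lmm}\label{lmm:field}
\begin{enumerate}
\item If $x_0,\dots,x_m$ are at mutual distances at least $r$, $r\le1$, then for every $\epsilon>0$
$$
\Var\sum_ja_jF^h(x_j)\ge c_\epsilon r^{2h+\epsilon}\max_ja_j^2.
$$
\item Let $h>1$, $\delta\ge0$ and $v\in\R^k$. Let $\nu$ be a probability measure on the closed unit ball with $\nu(B(x,r))\le Mr^{\delta+k(h-1)}$. With probability at least $\pi_0(k,h,\delta,M,v)>0$, the set $\{x\in\supp\nu:\nabla F^h(x)=v\}$ carries a non-zero finite measure $\mu$ without atoms such that $\mu(B(x,r))\le r^\delta$ for all $x$ and $r$.
\end{enumerate}
\end{lmm}

\begin{proof}
Part (i) is the argument of Pitt \cite{Pitt}. Let $\phi(x)=\int e^{i\langle\xi,x\rangle}\hat\phi(\xi)\,\ud\xi$ be smooth and supported in the open unit ball, with $\phi(0)=1$. Then $a_j=\sum_la_l\phi((x_l-x_j)/r)$. By the Cauchy--Schwarz inequality, $a_j^2$ is at most the variance times
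$$
\int\frac{r^{2k}|\hat\phi(r\xi)|^2}{f_h(\xi)}\,\ud\xi\le C_\epsilon r^{-2h-\epsilon}.
$$

For (ii) let $u=x-y$, $0<|u|\le2$, and $\ell(u)=\log(2+1/|u|)$. Since $f_h$ is even, the vectors $\nabla F^h(x)\pm\nabla F^h(y)$ are independent. Their covariance matrices are
$$
2\int\xi\xi^\top(1\pm\cos\langle\xi,u\rangle)f_h(\xi)\,\ud\xi.
$$
The first is at least $cI$, by compactness. Integrating only over $1\le|u||\xi|\le2$ and rescaling, we see that the second is at least $c|u|^{2h-2}\ell(u)^6I$. So the pair of gradients has a density bounded by $C|u|^{-k(h-1)}\ell(u)^{-3k}$.

Let $\mu_n$ be $n^k$ times the restriction of $\nu$ to $\{|\nabla F^h-v|\le1/n\}$. Its expected mass is bounded below, and
$$
\E\iint\frac{\ell(x-y)}{|x-y|^{\delta}}\,\ud\mu_n\,\ud\mu_n
\le C\iint\frac{\ud\nu\,\ud\nu}{|x-y|^{\delta+k(h-1)}\ell(x-y)^2}\le C'.
$$
This also bounds the second moment of the mass. By the Paley--Zygmund and Markov inequalities, with probability at least $\pi_0$ infinitely many $\mu_n$ have mass at least $c$ and energy at most $C''$. A weak limit is a non-zero measure of finite energy on the level set. It has no atoms, since $\ell(0)=\infty$. Restrict it to a set of positive measure on which its potential is bounded, and multiply by a small constant.
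\end{proof}

The last lemma lets us pass from countably many exponents to all exponents.

\begin{lmm}\label{lmm:split}
Let $\mu_1,\mu_2,\dots$ be random finite measures without atoms on a compact subset of $\R^k$, with $\mu_i(B(x,r))\le r^{\delta_i}$, $0\le\delta_i\le k$. There are deterministic $\xi_n\in\R^k$ and $r_n>0$ with
$$
r_0=1/2,\qquad r_n\le r_{n-1}^2,\qquad |\xi_n|r_n^{1/3}\le1/n,
$$
such that the following holds almost surely. For all $\theta\in\R$ and all $i$ with $\mu_i\ne0$,
$$
\dim\{x\in\supp\mu_i:\langle\xi_n,x\rangle\to\theta\bmod2\pi\}\ge\delta_i.
$$
\end{lmm}

\begin{proof}
Let $\|f\|=\|f\|_\infty+\mathrm{Lip}(f)$, and let $\|\cdot\|_*$ be the dual norm. Let $K_n$ be the $2\pi$-periodic tent function with mean one and support $[-1/n,1/n]$ modulo $2\pi$. It is bounded by $2\pi n$ and has an absolutely convergent Fourier series. If $\mu$ has no atoms, $\xi\sim\mathcal N(0,R^2I)$, $\|f\|\le1$ and $l\ne0$ is an integer, then
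$$
\E\Big|\int f(x)e^{il\langle\xi,x\rangle}\,\ud\mu\Big|^2\le\iint e^{-R^2|x-y|^2/2}\,\ud\mu\,\ud\mu\longrightarrow0\quad\mbox{as }R\to\infty.
$$
The functions with $\|f\|\le1$ form a compact set in the uniform norm. Hence
$$
e_n(\xi,\mu):=\sup_\theta\big\|\big(K_n(\langle\xi,\cdot\rangle-\theta)-1\big)\mu\big\|_*
$$
tends to zero in probability as $R\to\infty$.

Given the earlier choices, let $\Lambda=\prod_{l<n}\sup_\theta\big(1+\|K_l(\langle\xi_l,\cdot\rangle-\theta)\|\big)$. By Fubini's theorem there is a deterministic $\xi_n$ such that, with probability at least $1-2^{-n}$,
$$
e_n(\xi_n,\mu_i)\le2^{-n}r_{n-1}^{k+1}/\Lambda\quad\mbox{for all }i\le n.
$$
Then choose $r_n$ small enough. Almost surely these inequalities hold for all large $n$.

Fix $i$, $\theta$ and a large $n_0$, and put $\sigma_n=\prod_{n_0<l\le n}K_l(\langle\xi_l,\cdot\rangle-\theta)\,\mu_i$. The norm $\|\cdot\|$ is submultiplicative, so $\|\sigma_n-\sigma_{n-1}\|_*\le2^{-n}r_{n-1}^{k+1}$. Thus $\sigma_n$ converges weakly to a measure $\sigma$ with $\|\sigma-\sigma_n\|_*\le r_n^{k+1}$. It is non-zero if $n_0$ is large, and its support lies in the set in question. For $r_n\le r<r_{n-1}$, a Lipschitz test function gives
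$$
\sigma(B(x,r))\le(2\pi)^nn!\,\mu_i(B(x,2r))+2r^k\le r^{\delta_i-o(1)},
$$
because $r<2^{-2^{n-1}}$. The mass distribution principle finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:spectra}]
Apply Lemma \ref{lmm:thick} successively to $\varphi(t)=X_t\in L^2$. It gives $J_m(t,r)\ge cr^m$ for every finite $m\le k$. By Lemma \ref{lmm:cover}, for each $A\subset\T$, almost surely
\begin{equation}\label{upper}
\dim(A\cap\{h_X\ge h\})\le\dim A-k(h-1)\quad\mbox{for all }h>1.
\end{equation}
This proves (i). For (ii) we may assume that $\T\subset\R^k$, with the Euclidean metric.

\emph{Step 1: the pieces.}
Let $S$ be a countable dense subset of $(1,\infty)$ that contains all discontinuities of $D$ there, including a jump to $-\infty$. Consider the pairs $(h,\delta)$ with $h\in S$ and $0\le\delta\le D(h)$, where $\delta$ is rational or equal to $D(h)$. List them as $(h_i,\delta_i)_{i\ge1}$, each pair infinitely often. (If there are none, omit below everything indexed by $i\ge1$.) Put $Q_i=\delta_i+k(h_i-1)$. Then $0<Q_i\le Q$ and $h_i\le2$.

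Choose $x_*\in\T$ and points $x_i\ne x_*$ of $\T$, $i\ge0$, such that $s_i=|x_i-x_*|/10$ satisfies $s_0\le1$ and $s_{i+1}\le s_i/10$. The balls $B(x_i,3s_i)$ are disjoint. By \cite{MS}, a compact $Q$-regular set contains a compact $Q'$-regular subset for every $Q'\in(0,Q)$. Fix one for each $Q'$, and take $\T$ itself for $Q'=Q$. For $i\ge1$, let $E_i\subset B(x_i,s_i)$ be the image of the $Q_i$-regular subset under a map given by self-similarity. The set $E=\{x_*\}\cup\bigcup_{i\ge1}E_i$ is compact and misses $B(x_0,s_0)$.

Let $\chi$ be smooth, equal to one on $B(0,2)$ and supported in $B(0,3)$. Let $G$ be standard Gaussian in $\R^k$, let $U$ be a copy of $F^1$ and $F_i$ a copy of $F^{h_i}$, all independent. Define
$$
\Phi_i(x)=a_is_i\,(\chi F_i)\Big(\frac{x-x_i}{s_i}\Big),\qquad
X^0_x=\langle G,x\rangle+\sum_{i\ge1}\Phi_i(x)+\dist(x,E)^2U(x).
$$
Here $a_i>0$ depends only on $h_i$ and makes $\Phi_i$ $1$-Lipschitz in $L^2$. The $\Phi_i$ have disjoint supports, so $|x-y|\le d_{X^0}(x,y)\le C|x-y|$.

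Let $Z_i=\{x\in E_i:G+\nabla\Phi_i(x)=0\}$. Taylor's form of the remainder gives $h_{X^0}\ge h_i$ on $Z_i$. So \eqref{upper}, with $A=E_i$, gives $\dim Z_i\le\delta_i$.

Conditionally on $G$ the sets $Z_i$ are independent. Apply Lemma \ref{lmm:field}(ii) on $(E_i-x_i)/s_i$ with $v=-G/a_i$. It shows that $Z_i$ carries a non-zero measure $\mu_i$ without atoms, with $\mu_i(B(x,r))\le r^{\delta_i}$, with a conditional probability that is bounded below in terms of $G$ and the pair $(h_i,\delta_i)$. Each pair is listed infinitely often. So almost surely this happens for some occurrence of each pair. We select the $\mu_i$ measurably, with $\mu_i=0$ when no such measure exists.

\emph{Step 2: the process.}
Take $\xi_n$ and $r_n$ from Lemma \ref{lmm:split}, put $c_n(y)=2+\cos\langle\xi_n,y\rangle$, and define
$$
w(y)=\sup_{n\ge1}\,r_n^{c_n(y)}\Big(1\wedge\Big(\frac{\dist(y,E)}{r_n}-1\Big)^+\Big).
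$$
The $n$th term has Lipschitz constant at most $1+r_n|\xi_n|\log(1/r_n)\le C$. So $w$ is a deterministic Lipschitz function, and it vanishes on $E$. Let $X=X^0+\zeta w$, where $\zeta$ is an independent standard Gaussian variable. Then $d_X(x,y)\asymp|x-y|$.

Let $x\in E$, and suppose that $c_n(x)\to c$. The $n$th term of $w(y)$ vanishes if $|y-x|\le r_n$. It is at most $|y-x|^3$ if $|y-x|\ge r_n^{1/3}$. In the remaining range $|c_n(y)-c_n(x)|\le1/n$. Hence $h_w(x)\ge c$.

If moreover $x\in E_i$ with $Q_i<Q$, then $h_w(x)=c$. Indeed, for large $n$ the $2r_n$-neighborhood of $E$ occupies at most a fraction $CM^{Q_i-Q}$ of the measure of $\T\cap B(x,Mr_n)$. For a large fixed $M$ this ball thus contains a point $y\in\T$ with $\dist(y,E)\ge2r_n$, and then $w(y)\ge r_n^{c+o(1)}$.

\emph{Step 3: upper bounds.}
By regularity, for each $m$ every small ball $B(x,r)$ of $\T$ contains $m$ points that, together with $x$, are at mutual distances at least $c_mr$. We apply Lemma \ref{lmm:field}(i) at these points to one summand of $X$. The other summands are independent and only increase the covariance.

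Using $U$, we get $J_m(x,r)\ge cr^{m(1+\epsilon)}$ on each compact subset of $\T\setminus E$, for all $m$ and $\epsilon>0$. Using $F_i$, we get $J_m(x,r)\ge cr^{m(h_i+\epsilon)}$ on $E_i$. Lemma \ref{lmm:cover} with $m\to\infty$ now shows that $h_X=1$ off $E$ and $h_X\le h_i$ on $E_i$. Also $h_X(x_*)=1$ by \eqref{upper}.

Let $x\in E_i\setminus Z_i$. On $B(x,r_{n-1})$ we have $w\le r_n\le r_{n-1}^2$, so that
$$
X_y-X_x=\langle G+\nabla\Phi_i(x),y-x\rangle+o(r_{n-1}).
$$
Apply Lemma \ref{lmm:thick} to the inclusion $\T\subset\R^k$ and the hyperplane orthogonal to this non-zero gradient. It gives $h_X(x)=1$.

Thus for $h>1$ the set $\{h_X\ge h\}$ is contained in the union of the $Z_i$ with $h_i\ge h$. Its dimension is at most $\sup_{h_i\ge h}\delta_i\le D(h)$.

\emph{Step 4: lower bounds.}
The set $\{h_X=1\}$ contains $\T\cap B(x_0,s_0)$, so it has dimension $Q$. Let $h>1$ and $D(h)\ge0$.

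If $h\in S$, take $i$ with $(h_i,\delta_i)=(h,D(h))$ and $\mu_i\ne0$, and use Lemma \ref{lmm:split} with $\theta=0$. On a subset of $Z_i$ of dimension $D(h)$ we have $h_w\ge3$, and therefore $h_X=h$.

If $h\notin S$, then $D$ is continuous at $h$. So there are indices $i$ with $h_i>h$, $Q_i<Q$, $\mu_i\ne0$ and $\delta_i$ arbitrarily close to $D(h)$. Use Lemma \ref{lmm:split} with $2+\cos\theta=h$. On a subset of $Z_i$ of dimension $\delta_i$ we have $h_w=h<h_i\le h_{X^0}$, and therefore $h_X=h$.

In both cases $\dim\{h_X=h\}\ge D(h)$, and the exceptional null set does not depend on $h$.
\end{proof}

\section{Applications and Examples}

From now on exponents and dimensions are Euclidean, and $0<H<1$.

\subsection*{Quasi-Helices}

Following Kahane \cite{Kahane81}, we call a Gaussian field on $[0,1]^N$ a \emph{quasi-helix of index $H$} if $d_X(t,s)\asymp|t-s|^H$. The cube with the metric $|t-s|^H$ is self-similar and $N/H$-regular. Its embedding dimension $k$ satisfies
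\begin{equation}\label{kbounds}
N/H<k\le N(\lfloor1/H\rfloor+1).
\end{equation}
For the upper bound, Assouad \cite[Section 4]{Assouad} embeds $([0,1],|t-s|^H)$ into $\R^n$ whenever $n>1/H$, and we take products. The lower bound is also classical. If $k=N/H$, the image of the cube has positive Lebesgue measure. Near a density point it contains, for any $M$ and small $r$, a chain of $M$ steps of length at most $3r/M$ whose ends are at distance at least $r/2$. The triangle inequality in the cube gives $r^{1/H}\le CM(r/M)^{1/H}$, which fails for large $M$.

\begin{cor}\label{cor:helix}
Every quasi-helix of index $H$ on $[0,1]^N$ almost surely satisfies
$$
\dim\{\alpha_X\ge a\}\le N-k(a-H)\quad\mbox{for all }a\ge H.
$$
There is one for which almost surely $\dim\{\alpha_X=a\}=N-k(a-H)$ for all $a\in[H,H+N/k]$. In particular:
\begin{enumerate}
\item for $N=1$ the largest possible pointwise exponent is
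$$
H+\frac{1}{\lfloor1/H\rfloor+1};
$$
\item for each $N$, all quasi-helices of index $H$ are almost surely nowhere differentiable if and only if $H\le1/2$.
\end{enumerate}
\end{cor}

\begin{proof}
Combine Theorem \ref{thm:spectra} with \eqref{kbounds}. For (ii), note that $H+N/k<2H\le1$ if $H\le1/2$, whereas $H+N/k\ge H+1/2>1$ if $H>1/2$.
\end{proof}

For $N=1$ and $H>1/2$, the extremal process has the increment variances of the fractional Brownian motion up to constants. Still, its derivative exists and vanishes on a set of dimension $2H-1$. It has no bounded local time either. Indeed, if $\alpha_X(t)>1$, the path spends time at least $r$ in an interval of length $o(r)$.

\subsection*{Processes at Least as Rough as Brownian Motion}

On an interval, the positive half of Corollary \ref{cor:helix}(ii) needs only the lower bound on $d_X$. This gives a Paley--Wiener--Zygmund theorem with no assumption on the correlations. By Corollary \ref{cor:helix}, the power of $|t-s|$ in it cannot be raised.

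\begin{pro}
Let $X$ be a continuous centered Gaussian process on $[0,1]$ with $d_X^2(t,s)\ge c|t-s|$, $c>0$. Then $X$ is almost surely nowhere differentiable.
\end{pro}

\begin{proof}
Let $I$ be an interval of length $1/n$. Let $t_0,t_1\in I$ realize the diameter $w_1$ of $\{X_t:t\in I\}$ in $L^2$. Let $t_2\in I$ maximize the distance $w_2$ from the line through $X_{t_0}$ and $X_{t_1}$. For positive $\delta\in[w_2,w_1]$, hyperplanes orthogonal to this line cut the set into at most $2w_1/\delta$ parts of diameter at most $3\delta$. Each part corresponds to a set of times of diameter at most $9\delta^2/c$. Letting $\delta\downarrow w_2$, we get $w_1w_2\ge c/(18n)$. So $(X_{t_1}-X_{t_0},X_{t_2}-X_{t_0})$ has a density bounded by $3n/c$.

Suppose that $X$ has a derivative of modulus at most $M$ at some point, and let $\epsilon>0$. Then for all large $n$ there are an interval $I=[j/n,(j+1)/n]$ and a $v\in\epsilon\mathbb Z\cap[-M,M]$ with
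$$
|X_{t_i}-X_{t_0}-v(t_i-t_0)|\le2\epsilon/n,\qquad i=1,2.
$$
For each $n$ this has probability at most
$$
n\Big(\frac{2M}{\epsilon}+1\Big)\Big(\frac{4\epsilon}{n}\Big)^2\frac{3n}{c}=\frac{48}{c}(2M\epsilon+\epsilon^2).
$$
Apply Fatou's lemma, and let $\epsilon\to0$.
\end{proof}

\subsection*{Stationary-Increment Processes}

Here the condition of Theorem \ref{thm:criterion} can be checked with no regularity assumption on the spectral measure.

\begin{cor}
Let $X$ be a continuous centered Gaussian process on $\R$ with stationary increments that satisfies \eqref{index} on $[0,1]$. Then no point of $(0,1)$ is flat. Hence almost surely $\alpha_{X+Y}=H$ everywhere on $[0,1]$, for every independent centered Gaussian process $Y$ with $d_Y\le Cd_X$.
\end{cor}

\begin{proof}
Let $\Delta$ be the spectral measure and $m_j=\Delta([2^j,2^{j+1}))$. Averaging $d_X^2(t,0)$ over $[0,2^{1-j}]$ gives $m_j\le4^{-(H-o(1))j}$. In the estimate
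$$
d_X^2(2^{-n},0)\le C4^{-n}+C\sum_{j\ge0}m_j\min(1,4^{j-n}),
$$
the terms with $|j-n|>\epsilon n$ are therefore negligible, for each $\epsilon>0$. So by \eqref{index}, for each large $n$ there is a $j=n+o(n)$ with $m_j\ge4^{-(H+o(1))j}$.

Fix $t\in(0,1)$. Let $\psi$ be a real even Schwartz function whose Fourier transform equals one on $[1,2]$ and is supported in $\{1/2<|\lambda|<4\}$. The variables
$$
W_j=\int(X_{t+2^{-j}v}-X_t)\,\psi(v)\,\ud v
$$
satisfy $\E W_j^2\ge m_j$. They are orthogonal when their indices differ by at least three.

Suppose that $t$ is flat. As in \eqref{plane}, there are $m$ and $\eta>0$ such that for large $n$ the increments $X_s-X_t$, $|s-t|\le2^{-n}$, lie within $2^{-(H+\eta)n}$ of a subspace of dimension less than $m$. Take $\epsilon$ with $(H+\epsilon)(1+2\epsilon)<H+\eta$. For large $n$ the interval $[(1+\epsilon)n,(1+2\epsilon)n]$ contains $m$ indices $j$, at least three apart, with $m_j\ge4^{-(H+\epsilon)j}$. Since $\psi$ decays rapidly, the corresponding $W_j$ lie within $C2^{-(H+\eta)n}=o(\|W_j\|_{L^2})$ of the subspace. This is impossible for $m$ orthogonal vectors.
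\end{proof}

\subsection*{Volterra Processes}

Let $X_t=\int_0^tK(t,u)\,\ud W_u$. By \cite{ASVY}, H\"older continuity of every order below $H$ forces $\int_s^tK(t,u)^2\,\ud u\le c_\epsilon(t-s)^{2H-\epsilon}$. Suppose that $X$ has this regularity and that the reverse estimate
$$
\int_s^tK(t,u)^2\,\ud u\ge c_\epsilon^{-1}(t-s)^{2H+\epsilon}
$$
also holds for all $\epsilon>0$. Then \eqref{index} holds. For equally spaced points, the determinant in the definition of $J_m$ is at least the product of $m$ such integrals. So no point of $[0,1)$ is flat, and Theorem \ref{thm:criterion} gives the classical conclusion that $\alpha_X=H$ everywhere.

\end{document}
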